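# A Removal Theorem for Unfairness in Outlier Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davidson and Ravi test an outlier detector by searching for a disjunction of protected status variables (PSVs) that contains too many outliers. Any tolerance in such a test, counted in people, makes small groups invisible. We prove that a two-sided version of the test nevertheless controls the distance to fairness on *all* disjunctions, however small. Suppose that $k$ people are flagged and that every disjunction receives $1\pm\tau$ times its proportional share, up to $\Delta$ people. Then changing at most $4\sqrt{k\Delta/\tau}$ decisions in expectation gives a randomized output with no additive error. If the band is widened by $\eta$, then $5\Delta/\eta$ changes suffice. These bounds do not depend on the number of PSVs or on how they overlap, and they fail for conjunctions. We also show that $O(\varepsilon^{-2}\log^2(n/\varepsilon))$ calls to the NP-hard test repair an output on $n$ people to within the band $1\pm(\tau+\varepsilon)$. This yields a weak regularity lemma with relative error for every union-closed family. When the target rates are unknown, deterministic procedures need $\Omega(\varepsilon^{-2}\log n)$ calls in the worst case.

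## 1 Introduction & Motivation

An outlier detection (OD) algorithm can look fair on each protected attribute and still be unfair to a combination of attributes. Davidson and Ravi [3] therefore examine all $2^m$ disjunctions of $m$ PSVs with an integer linear program (ILP). They prove that this search is NP-hard, offer the hardness as a protection against gaming, and propose a loop in which an expert reviews the disjunctions one at a time. Two questions remain. What does passing the test guarantee? And can a loop of tests reach a fair output after few rounds?

The obstacle in both cases is small groups. Kearns et al. [9] weight each violation by the size of the affected group, and Foulds et al. [4] object that this gives the least protection to minorities. Multiaccuracy boosting [7, 10] achieves error $\varepsilon$ within every group holding a $\gamma$ fraction of the population in $O(1/(\gamma\varepsilon^2))$ rounds. If every group is to be protected, this bound is linear in the population size $n$. We show that disjunctions behave much better, because they are closed under union.

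| Person | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Age | 80 | 70 | 60 | 50 | 40 | 30 |
| Outlier | Yes | No | Yes | No | Yes | No |

**Table 1.** An output in which every group "at least $a$ years old" is within half a person of its proportional share.

**A Motivating Example.** If the protected groups are disjoint, many small violations of the same sign add up to one large violation, which the test finds. If the groups overlap, violations can cancel, and correcting one can create another. In Table 1, the group $\{1\}$ is flagged at twice the overall rate. Setting Person 1 aside leaves a group $\{2\}$ that is never flagged. Setting that group aside exposes $\{3\}$, and so on through the whole population, however long the table is. So it is not evident that a good test score implies a cheap repair.

**Core Idea and Results.** By convex duality, the absence of a cheap repair is witnessed by weights on over-flagged and under-flagged groups. We use these weights to draw random unions. The same unions serve both as tests and as a repair, and comparing the two uses gives the following results.

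1. **Removal (Theorem 1).** An additive violation $\Delta$ can be removed from all disjunctions at once by a randomized repair. The cost is at most $5\Delta/\eta$ with extra tolerance $\eta$. For $k$ outliers and tolerance $\tau>0$, it is at most $4\sqrt{k\Delta/\tau}$ with no extra tolerance. Both bounds are attained up to constants (Theorem 2). Thus even a computationally unbounded detector that passes the test is close to a fair one.
2. **Few rounds (Theorems 3 and 4).** With extra tolerance $\varepsilon$, a repair of cost $O(\Delta/\varepsilon)$ is found using $O(\varepsilon^{-2}\log^2(n/\varepsilon))$ tests. The same algorithm achieves multiaccuracy on every member of any union-closed family. For that task, its number of tests is within one logarithmic factor of the deterministic worst-case optimum.

**Earlier Work.** Judging a score by the distance to a perfect output follows Błasiok et al. [1], who do so for calibration of a single population. Hoffman's theorem [8] bounds the distance to a polyhedron by the largest constraint violation, with a constant that depends on the constraint matrix. Our constants do not. The weak regularity lemmas of Frieze and Kannan [5] and Trevisan et al. [11] apply to arbitrary families but give additive error. We use their potential argument within each phase of our algorithm.

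Two works on relative error are closest in technique. Brakensiek and Guruswami [2] combine minimax with random unions to sparsify set systems. We use the same two ingredients to repair an arbitrary given output. Ghazi et al. [6] release private statistics with relative error using few multiplicative updates. Their update sets are built by peeling off violated queries one by one, so they need not be unions of queries. Table 1 shows why the additive error on unions does not control such peeling.

**Organization.** Section 2 gives the definitions. Section 3 proves the removal theorem and its tightness, and Section 4 discusses its use. Section 5 bounds the number of tests needed for repair. Section 6 concludes.

## 2 Notation and Definitions

### 2.1 Disjunctions and Outputs

Let $\mathbb D$ be a set of $n$ people, and let $G_1,\dots,G_m\subseteq\mathbb D$ be the sets covered by the PSVs. A **disjunction** is a union of some of the $G_i$. We write $\mathcal U$ for the family of all disjunctions, including $\emptyset$. Every finite union-closed family containing $\emptyset$ arises in this way. For $z\in\mathbb R^{\mathbb D}$, let $z(A)=\sum_{j\in A}z_j$. Products and functions of vectors are taken coordinatewise.

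An **output** is a vector $\mu\in[0,1]^{\mathbb D}$, where $\mu_j$ is the probability that person $j$ is flagged. We compare it with a **reference** $\nu\in[0,1]^{\mathbb D}$ on a **scale** $w$, where $w_j>0$ and $w_j\ge\nu_j$ for all $j$. Two special cases will recur.

- **Outlier setting.** Here $\mu$ is the indicator of a set $\mathbb O$ of $k\ge1$ outliers, and $\nu_j=w_j=\rho:=k/n$.
- **Prediction setting.** Here $\nu$ is arbitrary, for example the true probability of being anomalous, and $w_j=1$.

**Definition 2.1 (Fairness, Score and Distance)** *An output $\mu$ is **$\tau$-fair** if $|\mu(A)-\nu(A)|\le\tau w(A)$ for all $A\in\mathcal U$. Its **audit score** and **distance to fairness** are*

$$\Delta_\tau(\mu)=\max_{A\in\mathcal U}\big(|\mu(A)-\nu(A)|-\tau w(A)\big),\qquad \operatorname{dist}_\tau(\mu)=\min_{g\ \tau\text{-fair}}\|g-\mu\|_1 .$$

Clearly $0\le\Delta_\tau(\mu)\le\operatorname{dist}_\tau(\mu)$. In the outlier setting, $\|g-\mu\|_1$ is the expected number of changed decisions. Also, $\frac19$-fairness implies the 80% rule between the flagging rates of any two nonempty disjunctions.

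**Definition 2.2 (Reset)** *For $t\in[0,1]^{\mathbb D}$, let $\mu^t=(1-t)\mu+t\nu$. That is, with probability $t_j$ the decision on person $j$ is replaced by the reference lottery.*

### 2.2 The Audit as an ILP

The call $\textsf{Audit}(g,s,B)$ returns any $A\in\mathcal U$ and $\sigma\in\{\pm1\}$ with

$$\sigma\big(g(A)-\nu(A)\big)>s\,w(A)+B .$$

It returns "pass" if there is no such pair, that is, if $\Delta_s(g)\le B$.

For each sign, this is the covering ILP of [3] with a linear objective. Use binary variables $\xi_i$ for the PSVs and $y_j$ for the people, and impose $y_j\le\sum_{i:j\in G_i}\xi_i\le my_j$. Then maximize $\sum_j(\sigma(g_j-\nu_j)-sw_j)y_j$. The sign $+1$ searches for over-flagging, as in [3], and the sign $-1$ searches for under-flagging.

## 3 The Removal Theorem and Its Probabilistic Interpretation

### 3.1 Overview

**Theorem 1** *Let $\mu$ be any output, let $\tau,\eta\in[0,1]$, and put $\Delta=\Delta_\tau(\mu)$ and $x=\mu-\nu$. There is $t\in[0,1]^{\mathbb D}$ such that $\mu^t$ is $(\tau+\eta)$-fair and*

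$$R(t):=\frac\eta2\sum_j(|x_j|+w_j)\,t_j+\frac\tau4\sum_j|x_j|\,t_j^2\ \le\ \Big(2+\frac\eta2\Big)\Delta .$$

**Corollary 1** *For every output, $\tau\in[0,1]$ and $\eta\in(0,1]$, we have $\operatorname{dist}_{\tau+\eta}(\mu)\le5\Delta_\tau(\mu)/\eta$. In the outlier setting with $\tau\in(0,1]$,*

$$\Delta_\tau(\mu)\ \le\ \operatorname{dist}_\tau(\mu)\ \le\ 4\sqrt{k\,\Delta_\tau(\mu)/\tau}.$$

**Proof:** Since $\|\mu^t-\mu\|_1=\sum_j|x_j|t_j$, the first claim follows from the linear term of $R$. For the second, take $\eta=0$, which gives $\sum_j|x_j|t_j^2\le8\Delta/\tau$. Now apply Cauchy–Schwarz with $\sum_j|x_j|\le2k$. ■

If only over-flagging mattered, a bound of order $\Delta/\eta$ would be easy: reset everyone in a disjunction that maximizes $x(A)-(\tau+\eta)w(A)$. That step can create new under-flagged groups. The content of Theorem 1 is that both sides can be repaired together, even with no extra tolerance.

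### 3.2 Random Unions

The following lemma is the only place where the proof uses closure under union.

**Lemma 1** *Let $u=\sum_{A\in\mathcal U}\lambda_A\mathbf 1_A$ with all $\lambda_A\ge0$. With $x$ and $\Delta$ as in Theorem 1, each $\sigma\in\{\pm1\}$ satisfies*

$$\langle\sigma x-\tau w,\ 1-e^{-u}\rangle\le\Delta .$$

**Proof:** Select each $A$ independently with probability $1-e^{-\lambda_A}$, and let $S$ be the union of the selected sets. Then $S\in\mathcal U$, so $\sigma x(S)-\tau w(S)\le\Delta$. Person $j$ lies in $S$ with probability $1-e^{-u_j}$. Take expectations. ■

The next lemma concerns one person, so all its quantities are scalars.

**Lemma 2** *Let $u,v,w\ge0$, $x\ge-w$ and $\tau\in[0,1]$. Put*

$$p=1-e^{-u},\qquad q=1-e^{-v},\qquad r=q-\tau q^2/2 .$$

*Let $t=p$ if $x\ge0$, and $t=q$ if $x<0$. Then*

$$(1-t)x(u-v)-\tau w(u+v)+\frac\tau4|x|t^2\ \le\ (x-\tau w)p+(-x-\tau w)r. \tag{1}$$

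**Proof:** Fix $b\in(0,1]$. The function $F(a)=a\ln(a/b)-a+b$ has $F(b)=F'(b)=0$ and $F''\ge1$ on $(0,1]$. Hence $F(a)\ge(a-b)^2/2$ there. Taking $a=e^{-u}$ and $b=e^{-v}$ gives

$$(1-p)(u-v)\le(p-q)-(p-q)^2/2 .$$

The same holds with $(u,p)$ and $(v,q)$ exchanged. So, for either sign of $x$,

$$(1-t)x(u-v)\le x(p-q)-|x|(p-q)^2/2 .$$

We also have $u=-\ln(1-p)\ge p+p^2/2$, likewise $v\ge q+q^2/2$, and $r\le q$. Therefore the right side of (1) minus the left side is at least

$$\frac{|x|}2(p-q)^2+\frac\tau2\Big[xq^2+w(p^2+q^2)\Big]-\frac\tau4|x|t^2. \tag{2}$$

If $x\ge0$, the bracket is at least $|x|q^2$. Since $\tau\le1$, expression (2) is then at least

$$\frac{\tau|x|}2\Big[(p-q)^2+q^2-\frac{p^2}2\Big]=\frac{\tau|x|}4(p-2q)^2\ge0 .$$

If $x<0$, then $w\ge|x|$, so the bracket is at least $|x|p^2$. The same computation bounds (2) below by $\tau|x|(q-2p)^2/4\ge0$. ■

### 3.3 Proof of Theorem 1

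**Part 1: Duality.** Note that $x\ge-\nu\ge-w$ and $\mu^t-\nu=(1-t)x$. We minimize $R(t)$ over $[0,1]^{\mathbb D}$ subject to

$$\pm\big((1-t)x\big)(A)\le(\tau+\eta)w(A)\qquad\text{for all }A\in\mathcal U .$$

The vector $t=\mathbf 1$ is feasible. Introduce multipliers $\lambda^\pm_A\ge0$, and put $u=\sum_A\lambda_A^+\mathbf 1_A$ and $v=\sum_A\lambda^-_A\mathbf 1_A$. The Lagrangian is

$$\Lambda(t,\lambda)=R(t)+\langle(1-t)x,\,u-v\rangle-(\tau+\eta)\langle w,\,u+v\rangle .$$

It is continuous, convex in $t$ and affine in $\lambda$, and the cube is compact. By the minimax theorem, the constrained minimum equals $\sup_\lambda\min_t\Lambda(t,\lambda)$. So it suffices to find, for each $\lambda$, some $t$ with $\Lambda(t,\lambda)\le(2+\eta/2)\Delta$.

**Part 2: The response to $\lambda$.** Define vectors $p,q,r,t$ coordinatewise as in Lemma 2. In words, we draw one random union from $\lambda^+$ and one from $\lambda^-$. We reset the people in the first who are at or above their reference, and the people in the second who are below it.

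Lemma 1 gives $\langle x-\tau w,p\rangle\le\Delta$. Moreover,

$$r=(1-\tau)(1-e^{-v})+\frac\tau2(1-e^{-2v}).$$

The two coefficients are nonnegative and sum to at most 1. Applying Lemma 1 to $v$ and to $2v$ therefore gives $\langle-x-\tau w,r\rangle\le\Delta$. Summing (1) over all people yields

$$\langle(1-t)x,u-v\rangle-\tau\langle w,u+v\rangle+\frac\tau4\sum_j|x_j|t_j^2\le2\Delta. \tag{3}$$

**Part 3: The linear term.** For every $j$ we have $(|x_j|+w_j)t_j\le(x_j+w_j)p_j+2w_jq_j$. This is immediate if $x_j\ge0$, and it follows from $|x_j|\le w_j$ otherwise. Since $\langle x,p\rangle\le\Delta+\langle w,p\rangle$, $p\le u$ and $q\le v$, we obtain

$$\sum_j(|x_j|+w_j)t_j-2\langle w,u+v\rangle\le\Delta. \tag{4}$$

Adding $\eta/2$ times (4) to (3) gives $\Lambda(t,\lambda)\le(2+\eta/2)\Delta$. ■

### 3.4 Tightness

**Theorem 2** *The following hold in the outlier setting.*

*(a) Let $\tau=1/9$. For every multiple $m\ge6$ of 3, there is an instance with $k=10m^2$ and $\Delta=\Delta_\tau(\mu)=18$ such that $\operatorname{dist}_\tau(\mu)\ge\sqrt{k\Delta}/4$. For $\eta=1/(5m)$, it also has $\operatorname{dist}_{\tau+\eta}(\mu)\ge\Delta/(35\eta)$.*

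*(b) For every $\tau\in(0,1/8]$, there is an instance with $\Delta=\Delta_\tau(\mu)>0$ and $\operatorname{dist}_\tau(\mu)=\Omega(\sqrt{k\Delta/\tau})$.*

*(c) If $\mathcal U$ is replaced by the conjunctions of PSVs and their negations, there are instances with arbitrarily large $k$ such that $\Delta_0(\mu)=1/2$ and $\operatorname{dist}_\tau(\mu)\ge(1-\tau)k$.*

**Proof:** (a) For each ordered pair $(a,b)\in[m]^2$, create an outlier who belongs exactly to $G_a$ and $G_b$. Give each $G_a$ another $9m$ outliers and $99m-81$ normal people who have no other PSV. This makes fewer than $109m^2$ people. Add normal people with no PSV until $n=1000m^2/9$. Then $\rho=0.09$ and $(1+\tau)\rho=0.1$.

A disjunction $A$ of $i\ge1$ PSVs contains $11mi-i^2$ outliers and $i(99m-81)$ normal people. Its outlier rate is at least $10/109>\rho$, so it is not under-flagged. Its excess is

$$\mu(A)-|A|/10=0.9\,i(9-i),$$

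whose maximum over integers $i$ is 18.

Each single $G_a$ has excess $7.2$, and each person lies in at most two of these groups. Hence $\operatorname{dist}_\tau(\mu)\ge3.6m\ge\sqrt{k\Delta}/4$. The extra tolerance $\eta$ forgives $\eta\rho|G_a|<2$ per group. Hence $\operatorname{dist}_{\tau+\eta}(\mu)\ge2.6m\ge\Delta/(35\eta)$.

(b) Extend Table 1 to $n=2\lfloor1/(8\tau)\rfloor$ people, with the prefixes as PSVs. Then $\rho=1/2$ and $0<\Delta\le1/2$. If $g$ is $\tau$-fair, subtracting consecutive prefixes gives $|g_j-1/2|\le\tau j\le1/4$. So $\operatorname{dist}_\tau(\mu)\ge n/4$, while $\sqrt{k\Delta/\tau}=O(n)$.

(c) Let $\mathbb D=\{0,1\}^m$ and flag the points of odd parity. Every subcube with more than one point is balanced, so $\Delta_0(\mu)=1/2$. Every single point is a conjunction, so each of the $2k$ coordinates must move by at least $(1-\tau)/2$. ■

## 4 Using the Theorem in Practice and the Role of the Domain Expert

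**Choosing the Groups.** The expert chooses the PSVs, the reference and $\tau$. A conjunction that needs protection can be added as a new PSV. This may raise the audit score, but it does not affect the constants in Theorem 1. A nonconstant $\nu$ can represent legitimate differences in risk.

**Auditing a Sample.** Fairness on all disjunctions can be tested from a sample that misses most small groups entirely.

**Corollary 2** *In the outlier setting with $\rho$ known, let $\tau,\delta\in(0,1]$. A uniform sample of $O(m/(\rho\tau^2\delta^4))$ people distinguishes, with probability at least $2/3$, a $\tau$-fair output from one with $\operatorname{dist}_\tau(\mu)>\delta k$.*

**Proof:** Put $\gamma=\tau\delta^2/32$. By Corollary 1, $\Delta_\tau(\mu)/n$ is $0$ in the first case and exceeds $2\gamma\rho$ in the second. This quantity is the largest mean among the at most $2^{m+1}$ variables $Z=(\sigma x_j-\tau\rho)\mathbf 1_A(j)$, with $j$ uniform.

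Each such variable satisfies $|Z|\le2$ and $\mathbb E|Z|\le3\rho$, so $\mathbb EZ^2\le6\rho$. By Bernstein's inequality, the mean of $N$ independent samples errs by more than $\gamma\rho$ with probability at most $2e^{-N\gamma^2\rho/15}$. A union bound finishes the proof. ■

**Deterministic Decisions.** A group of one person cannot be flagged at a rate near $\rho$ without randomization. Rounding costs an additive error that depends on the length of the disjunction, and not on $\Delta$.

**Corollary 3** *In the outlier setting, let $\tau,\varepsilon\in(0,1]$ and let $g$ be $\tau$-fair. There is a set $\mathbb O'$, differing from $\mathbb O$ in at most $2\|g-\mu\|_1$ people, such that every disjunction $A$ of $\ell$ PSVs satisfies*

$$\big||\mathbb O'\cap A|-\rho|A|\big|\le(\tau+\varepsilon)\rho|A|+5\ell\ln(8m)/\varepsilon .$$

**Proof:** Flag each $j$ independently with probability $g_j$. The count in $A$ has variance at most $2\rho|A|$. Put $z=\varepsilon\rho|A|+5\ell\ln(8m)/\varepsilon$. By Bernstein's inequality, the count deviates from $g(A)$ by more than $z$ with probability at most $2e^{-\varepsilon z/5}\le2(8m)^{-\ell}$.

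These probabilities sum to at most $2/7$ over all nonempty disjunctions. By Markov's inequality, the bound on changed decisions fails with probability at most $1/2$. So some outcome satisfies all the requirements. ■

**Human in the Loop.** The loop of [3] excludes one disjunction per round. In the next section, each reported disjunction is instead used to adjust the output. The expert then has only polylogarithmically many reports to read.

## 5 Complexity of Audit-Guided Repair

### 5.1 Overview

We count the audits needed for the following problem.

**Audit-Guided Repair**

Given: An output $\mu$, the scale $w$, parameters $\tau\in[0,1/2]$ and $\varepsilon\in(0,1/2]$, a positive number $B\ge\Delta_\tau(\mu)$, and access to $\textsf{Audit}$.

Required: A $(\tau+\varepsilon)$-fair output.

The procedure sees neither the PSVs nor $\nu$. It learns only the sets and signs that the auditor returns, and these may be chosen adversarially.

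### 5.2 A Polylogarithmic Number of Audits

The algorithm halves the additive error in each phase, at the price of a small increase in tolerance. Let $w_{\min}=\min_jw_j$, and define

$$L=\max\Big\{1,\Big\lceil\log_2\frac{4B}{\varepsilon w_{\min}}\Big\rceil\Big\},\qquad B_i=\frac B{2^i},\qquad\eta_i=\frac\varepsilon{8L}+\frac\varepsilon{24}\Big(\frac23\Big)^i .$$

Set $s_0=\tau+\varepsilon/4$ and $s_{i+1}=s_i+2\eta_i$. Then $s_L\le\tau+3\varepsilon/4\le1$.

**Algorithm 1:** Test, adjust and retest

1. Set $g=\mu$.
2. For $i=0,\dots,L-1$:
   - Set $b=g$, $c=b+w$ and $C=\{z\in[0,1]^{\mathbb D}:\|z-b\|_1\le5B_i/\eta_i\}$.
   - While $\textsf{Audit}(g,s_{i+1},B_{i+1})$ returns a pair $(A,\sigma)$:
     - Set $y=g-\sigma(\eta_i/2)\,c\,\mathbf 1_A$.
     - Replace $g$ by the point of $C$ nearest to $y$ in the norm $\|z\|_c=(\sum_jz_j^2/c_j)^{1/2}$.
3. Output $g$.

**Theorem 3** *Algorithm 1 returns a $(\tau+\varepsilon)$-fair output $g$ with $\|g-\mu\|_1\le480B/\varepsilon$. It makes at most*

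$$L+\frac{1280\,L^2}{\varepsilon(\tau+\varepsilon)}$$

*audits.*

**Proof:** **Part 1: A nearby target.** At the start of phase $i$ we have $\Delta_{s_i}(b)\le B_i$. For $i=0$ this holds by assumption, and for $i>0$ it is the exit condition of the previous phase.

Apply Theorem 1 to $b$ with parameters $s_i$ and $\eta_i$. It gives an $(s_i+\eta_i)$-fair output $g^*=b^t$. The linear term of $R$ shows that $g^*\in C$. Since $|b_j-\nu_j|\le c_j$, the quadratic term gives

$$\|b-g^*\|_c^2\le\sum_j|b_j-\nu_j|\,t_j^2\le10B_i/s_i. \tag{5}$$

The target $g^*$ is used only in the analysis.

**Part 2: Progress.** Suppose that the auditor returns $(A,\sigma)$. Comparing this violation with the fairness of $g^*$ gives

$$\sigma(g-g^*)(A)>\eta_iw(A)+B_i/2 .$$

From $\Delta_{s_i}(b)\le B_i$, $\nu\le w$ and $s_i\le1$, we get $c(A)\le3w(A)+B_i$. Therefore

$$\begin{aligned}\|y-g^*\|_c^2-\|g-g^*\|_c^2&=-\eta_i\,\sigma(g-g^*)(A)+\eta_i^2c(A)/4\\&\le-\eta_i^2w(A)-\eta_iB_i/2+\eta_i^2\big(3w(A)+B_i\big)/4\\&\le-\eta_iB_i/4 .\end{aligned}$$

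Projection onto the convex set $C$ does not increase the distance to $g^*\in C$. By (5), the phase has at most $40/(s_i\eta_i)$ updates, followed by one passing audit. Since $s_i\ge(\tau+\varepsilon)/4$ and $\eta_i\ge\varepsilon/(8L)$, the stated number of audits follows.

**Part 3: The final output.** After the last phase, every nonempty $A\in\mathcal U$ satisfies

$$|g(A)-\nu(A)|\le s_Lw(A)+B_L\le(\tau+3\varepsilon/4)w(A)+\varepsilon w_{\min}/4\le(\tau+\varepsilon)w(A).$$

The total movement is at most $\sum_i5B_i/\eta_i\le(120B/\varepsilon)\sum_i(3/4)^i\le480B/\varepsilon$. ■

In the outlier setting, an unfair output has $0<\Delta_\tau(\mu)\le k$, and we may take $B=\Delta_\tau(\mu)$. Then $L=O(\log(n/\varepsilon))$, and the cost is at most $480/\varepsilon$ times that of the cheapest $\tau$-fair repair. In the prediction setting we obtain the following.

**Corollary 4 (Weak Regularity with Relative Error)** *Let $\mathcal U$ be a union-closed family on a set $\mathbb D$ of $n$ points, let $\nu\in[0,1]^{\mathbb D}$, and let $\varepsilon\in(0,1/2]$. There are $T=O(\varepsilon^{-2}\log^2(n/\varepsilon))$ and $g\in[0,1]^{\mathbb D}$ such that*

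$$|g(A)-\nu(A)|\le\varepsilon|A|\qquad\text{for every }A\in\mathcal U .$$

*Each $g_j$ is computed from the membership of $j$ in at most $T$ fixed sets of $\mathcal U$, by one common program with $O(T)$ arithmetic operations and comparisons.*

**Proof:** Run Algorithm 1 with $\mu=0$, $w=\mathbf 1$, $\tau=0$ and $B=n$, and let $T$ be the number of audits. It remains to describe a projection. Let $\theta\ge0$ be the Lagrange multiplier of its $\ell_1$ constraint. The projection moves $y_j$ toward $b_j$ by $\min\{\theta c_j,|y_j-b_j|\}$ and clips the result to $[0,1]$. The number $\theta$ is the same for all $j$, so each round adds $O(1)$ operations to the program. ■

### 5.3 A Lower Bound

**Theorem 4** *Let $0<\varepsilon\le1/256$, and let $H\ge\log_2(1/\varepsilon)$ be an integer. There is a population with PSVs, of size $n$ with $\log n=\Theta(H)$, on which the following holds in the prediction setting. Any deterministic procedure that learns about $\nu$ only through audits, and always returns an $\varepsilon$-fair output, makes $\Omega(\varepsilon^{-2}\log n)$ audits for some $\nu$.*

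**Proof:** Put $d=\lfloor(256\varepsilon)^{-2}\rfloor$ and $M=d+H+2$. The construction is as follows.

1. There are levels $h=0,\dots,H-1$. Level $h$ is an $M\times d$ array of cells, each holding $2^h$ people. Thus $n=Md(2^H-1)$.
2. Each row and each column of level $h$ defines a PSV. It covers that row or column together with all lower levels.
3. The reference $\nu$ takes a constant value, 0 or 1, on each of the $N=HMd$ cells.

The disjunctions are exactly the sets consisting of all levels below some $h$, together with some rows and columns of level $h$. Such a set has at most $2^{h+1}Md$ people, and $|\mathcal U|\le H2^{M+d}$. So an audit has at most $2|\mathcal U|+1\le2^{2M}$ possible answers.

**Part 1: One output serves few references.** Suppose that the same output is $\varepsilon$-fair for $\nu$ and $\nu'$. Then $|(\nu-\nu')(A)|\le2\varepsilon|A|$ for all $A\in\mathcal U$.

Fix a level, and let $z\in\{-1,0,1\}^{M\times d}$ list the cell values of $\nu-\nu'$ on it. Every rectangle $I\times J$ of cells is the difference of two nested disjunctions ending at that level. Hence the sum of $z$ over any rectangle is at most $8\varepsilon Md$ in absolute value. For any signs $\xi\in\{\pm1\}^d$, splitting into four rectangles gives

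$$\sum_{a=1}^M\Big|\sum_{b=1}^d\xi_bz_{ab}\Big|\le32\varepsilon Md .$$

Let row $a$ have $e_a$ nonzero entries. For uniformly random $\xi$, Khintchine's inequality shows that its term has expectation at least $\sqrt{e_a/3}\ge e_a/\sqrt{3d}$. Thus

$$\sum_ae_a\le32\varepsilon\sqrt{3d}\,Md\le Md/4 .$$

So $\nu$ and $\nu'$ differ in at most $N/4$ cells. By the entropy bound for Hamming balls, one output is $\varepsilon$-fair for at most $2^{0.82N}$ of the $2^N$ references.

**Part 2: Counting transcripts.** A procedure making at most $T$ audits has at most $2^{2MT}$ possible outputs. Hence $2MT\ge0.18N$, which gives $T\ge0.09Hd=\Omega(\varepsilon^{-2}\log n)$. ■

The same count shows why unions matter. If the family consists of the $n$ singletons and $\varepsilon<1/2$, the procedure must recover every $\nu\in\{0,1\}^{\mathbb D}$ exactly. An audit then has only $2n+1$ possible answers, so $\Omega(n/\log n)$ audits are needed.

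## 6 Conclusions, Limitations & Future Work

The two-sided disjunction test measures how far an output is from fairness on all disjunctions, with constants that do not depend on the PSVs. With a small extra tolerance, it also guides a repair in polylogarithmically many rounds. Both facts hold for every union-closed family of groups.

The results have several limits. A small audit score means that a cheap repair exists, but a particular small group may be treated badly until that repair is applied. The repaired output is randomized, and rounding it reintroduces the additive term of Corollary 3. We bound the number of audits, while each audit remains NP-hard and may return a long disjunction.

Two questions remain open. One is to close the logarithmic gap between Theorems 3 and 4. The other is whether polylogarithmically many audits suffice for multicalibration [7], where the tested groups depend on the current predictions.
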